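# Recall Systems of Linear Size: Exact Thresholds for Learning from Short Instances

Claude

*Autonomous unpublished manuscript*

## Abstract

An index from features to categories is hard to optimize, but a recall system does not have to be an index. We determine what can be learned in polynomial time when the output may be *any* program with a constant number of bits per feature. The result covers every problem in which an instance has a constant number $k$ of features, a model gives each feature one of finitely many values, and the labels and predictions come from finite sets. We associate a value $V$ with each model, defined by a finite-dimensional moment problem. A semidefinite program followed by a constant-size embedding of each feature attains risk $V+\epsilon$. Unless NP $\subseteq$ BPP, no polynomial-time learner with linear-size output can guarantee $V-\epsilon$. The lower bound uses the recently announced Unique Games Theorem.

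For index learning the threshold has a closed form. If an additional $\epsilon$ fraction of the true categories may be missed, the best approximation factor for false positives among linear-size systems is $\lfloor (k+1)^2/4\rfloor/k$. An index with short payloads on its edges attains this factor up to $1+\epsilon$.

## 1 Introduction

Many prediction tasks have a huge vocabulary of features, of which each instance uses only a few. Examples include (1) assigning short texts to categories, (2) predicting a word from its neighbors, and (3) predicting a rating from a user and an item. A practical system for such a task stores a little information about each feature, and predicts by combining the information stored for the active ones.

Madani, Greiner, Kempe and Salavatipour [MGKS07] proposed one such system for problems with many categories. Their *recall system* is an index, which retrieves every category connected to an active feature. They proved that, for instances with at most $k\ge 3$ features, the number of false positives is NP-hard to approximate within $k-1-\epsilon$. They asked for algorithms with provable guarantees, for indices that also rank, and for an explanation of why good indices are easy to find in practice.

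Their hardness result concerns one representation. The user of a recall system cares about its size, speed and errors, and would accept weights, embeddings, or any other program. So the underlying question is how well an efficient learner can do when only the size of its output is restricted.

We answer this question for output of linear size and constant $k$, and not only for indices. Our main result (Theorems 2.2 and 2.5) identifies the best risk that can be guaranteed in polynomial time. It is the risk of predicting the label from the least helpful side information that makes every *pair* of model values independent of the label. One architecture always attains it: a constant-size embedding for each feature, followed by a constant-size lookup table. No other program of linear size can be learned efficiently with a better guarantee, unless NP $\subseteq$ BPP.

For indices, the price of efficient learning is set by *redundancy*. A false positive that the best index retrieves through $t$ features costs the learner $t(k+1-t)/k$ false positives. This is at most $t$, and at most about $k/4$. As one consequence, for large constant $k$ it is hard to beat random guessing with any $O(n)$-bit hypothesis on $n$ features, even when a disjunction is almost always correct.

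In Sec. 2, we formulate the general problem and prove matching lower and upper bounds. Sec. 3 computes the threshold for indices, and gives an algorithm for any number of categories that is polynomial in $k$ as well. We discuss related work in Sec. 4 and conclude in Sec. 5.

## 2 Learning with Linear-Size Predictors

### 2.1 Problem Formulation

Fix $k\ge2$, finite sets $\Sigma$ (values), $\mathcal Y$ (labels) and $\mathcal A$ (actions), and a rational loss $\lambda:\mathcal A\times\mathcal Y\to[0,1]$. These are constants throughout this section. Distances between distributions are $\ell_1$ distances, and entropies $\mathbf H$ are in nats.

A *training set* $S$ is a multiset of examples $(f_1,\dots,f_k;y)$ with features $f_j\in[n]$ and label $y\in\mathcal Y$. A *predictor* is any map $h$ from $[n]^k$ to distributions over $\mathcal A$. Its *risk* is its average expected loss on $S$.

A *model* is a map $\chi:[n]\to\Sigma$. Its *profile* $\pi_\chi$ is the distribution of $(\chi(f_1),\dots,\chi(f_k);y)$ for a random example of $S$. The profile determines the risk of every rule applied to the $k$ values. In an index for one category, $\chi(f)$ says whether $f$ is connected to the category, and the rule is a disjunction. In a weighted index, $\chi(f)$ is a weight of bounded precision.

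Let $\pi$ be a distribution on $\Sigma^k\times\mathcal Y$. A *hint* for $\pi$ is a random variable $u$ with finite range, defined jointly with $(z,y)\sim\pi$. Its Bayes risk is
$$B(u)=E_u\min_{a\in\mathcal A}E[\lambda(a,y)\mid u].$$
The hint is *masking* if, for all $i,j$, the pair $(z_i,z_j)$ is independent of $y$ given $u$. For example, $u=y$ is masking. Define
$$V(\pi)=\sup\{B(u): u\text{ is a masking hint for }\pi\}.$$

For $k=2$, a masking hint is at least as informative about $y$ as $z$ is, so $V(\pi)$ is the risk of the best rule applied to $z$. At the other extreme, if $y$ is the parity of three uniform bits, then a constant hint is masking, and $V(\pi)$ is the risk of guessing.

For a distribution $P$ on $\Sigma^k$, let $m(P)$ be the vector of all probabilities $P[z_i=s,\ z_j=s']$, including those with $i=j$. Given a hint, let $w_u$ be the law of $y$ given $u$, and $P_{u,y}$ the law of $z$ given $u$ and $y$. The *defect* of the hint is
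$$D(u)=E_u\sum_{y,y'}w_u(y)\,w_u(y')\,\|m(P_{u,y})-m(P_{u,y'})\|_1 .$$
A hint is masking iff its defect is $0$.

**Lemma 2.1** *The supremum defining $V$ is attained, and $V$ is continuous. For every $\epsilon>0$ there is $\eta>0$ such that, for all $\pi$, every hint for $\pi$ with $D(u)\le\eta$ has $B(u)\le V(\pi)+\epsilon$.*

**Proof.** Each value of $u$ gives a point $(w_u,(P_{u,y})_y)$ in a compact set. The triple $(\pi,B(u),D(u))$ is an average of a continuous function of these points. So the set $\mathcal K$ of attainable triples is the convex hull of a compact set in finite dimension, and is compact. Hence the supremum is attained, and $V$ is concave and upper semicontinuous.

If $\pi'$ tends to $\pi$, we can write $\pi'=(1-t)\pi+t\pi''$ for a distribution $\pi''$ and $t\to0$. Concavity gives $V(\pi')\ge(1-t)V(\pi)$. So $V$ is continuous.

If the last claim failed, a limit of counterexamples would be a triple $(\pi,B,0)\in\mathcal K$ with $B\ge V(\pi)+\epsilon$, which is impossible. $\square$

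### 2.2 Complexity

A *unique game* consists of a bipartite graph with edge set $E$, a label set $[R]$, and a permutation $\psi_e$ of $[R]$ for each edge. A labeling $\ell$ satisfies $e=(o,v)$, with $o$ on the left, if $\ell(o)=\psi_e(\ell(v))$. We use the following statement, conjectured by Khot [Kho02], as a black box. Without it, our lower bounds are reductions from Unique Games.

**Unique Games Theorem** [Ope26, Theorem 1.1]. *For every $\zeta\in(0,1/2)$ there are $R$ and a polynomial-time reduction from 3SAT to unique games with label set $[R]$, with the following property. For a satisfiable formula, some labeling satisfies at least a $1-\zeta$ fraction of the edges. Otherwise, every labeling satisfies at most a $\zeta$ fraction.*

**Theorem 2.2** *Fix a distribution $\pi$ on $\Sigma^k\times\mathcal Y$, and constants $\epsilon>0$ and $C\ge1$. There is a randomized polynomial-time reduction from 3SAT to training sets with $n$ features and $O(n)$ examples, each with $k$ distinct features, such that:*

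1. *If the formula is satisfiable, then with probability at least $0.9$ some model has $\|\pi_\chi-\pi\|_1\le\epsilon$.*
2. *If it is not, let $\mathcal H$ be any family of at most $2^{Cn}$ predictors that does not depend on the coins of the reduction. With probability at least $0.9$, every $h\in\mathcal H$ has risk at least $V(\pi)-\epsilon$.*

Take $\mathcal H$ to be all programs shorter than $Cn$ bits, with a polynomial time limit. The risk of such a program can be estimated efficiently. So, unless NP $\subseteq$ BPP, no randomized polynomial-time learner finds one with risk at most $V(\pi)-2\epsilon$ whenever a model as in (1) exists.

The reduction hides a random string of length $R$ behind the name of each feature. A model needs only one symbol of each string, selected by a solution of the game. A short program knows only a bounded amount about a typical string. We show that such knowledge is useless unless it yields a good labeling.

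We first need an invariance lemma of a standard kind [Mos10], and include its proof. On a finite product probability space, let $E_i$ average over coordinate $i$, let $D_i g=g-E_ig$, and let $\mathrm{Inf}_i(g)=\|D_ig\|_2^2$. The operator $T_\rho$ averages over noise that independently keeps each coordinate with probability $\rho$ and otherwise redraws it.

We use two facts from [O'D14, Chapters 8 and 10]. First, for $0\le g\le1$,
$$\sum_i\mathrm{Inf}_i(T_\rho g)\le\max_d\, d\rho^{2d}\le\Gamma:=1/(1-\rho^2).$$
Second, if all atoms of the factor spaces have probability at least $\alpha$, then $\|T_\rho g\|_s\le\|g\|_2$ whenever $s>2$ and $\rho\le\alpha^{1/2-1/s}/\sqrt{s-1}$.

Define the *list* $\mathcal L(g)=\{i:\mathrm{Inf}_i(T_\rho g)>\tau\}$. It has at most $\Gamma/\tau$ elements.

**Lemma 2.3** *Let $\rho<1$, and let $P^\circ_1,P^\circ_2$ be distributions on $\Sigma^k$ with $m(P^\circ_1)=m(P^\circ_2)$. Suppose their marginals $\mu_j$ have all positive probabilities at least $\alpha$. Obtain $P_1,P_2$ by independently keeping each $z_j$ with probability $\rho^2$ and otherwise redrawing it from $\mu_j$.*

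*For every $\delta'>0$ there is $\tau>0$, depending only on $k,\rho,\alpha,\delta'$, such that the following holds for all $R$. If $g_j:(\Sigma^R,\mu_j^R)\to[0,1]$, $j\in[k]$, have pairwise disjoint lists, then*
$$\Big|E_{P_1^R}\prod_j g_j-E_{P_2^R}\prod_j g_j\Big|\le\delta'.$$

**Proof.** Let $G_j=T_\rho T_\rho g_j$. The two expectations are those of $\prod_jG_j$ under $(P_1^\circ)^R$ and $(P_2^\circ)^R$. We pass from one distribution to the other one coordinate at a time. The argument of $G_j$ has law $\mu_j^R$ throughout.

At coordinate $i$, expand
$$\prod_jG_j=\sum_{J\subseteq[k]}\ \prod_{j\in J}D_iG_j\prod_{j\notin J}E_iG_j.$$
Given the other coordinates, a term with $|J|\le2$ depends on at most two entries of coordinate $i$. Its expectation does not change.

For the other terms, put $I_{ij}=\mathrm{Inf}_i(T_\rho g_j)\le1$. Choose $\gamma\in(0,1/6]$, depending on $\rho$ and $\alpha$, so that the second fact holds with $s=2+6\gamma$. Since $|D_iG_j|\le1$,
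$$\|D_iG_j\|_3^3\le\|D_iG_j\|_{s}^{s}\le I_{ij}^{1+3\gamma}.$$
Let $j,j',j''$ be the first three elements of $J$. One of their three influences is at most $\tau$. By Hölder's inequality, the term has absolute expectation at most
$$(I_{ij}I_{ij'}I_{ij''})^{1/3+\gamma}\le\tau^\gamma(I_{ij}+I_{ij'}+I_{ij''})/3.$$
Summing over $i$, over $J$ and over the two distributions bounds the total change by $2^{k+1}\Gamma\tau^\gamma$. $\square$

**Proof of Theorem 2.2.** Let $\delta=\epsilon/100$. We choose the constants in this order: the gadget, $\Lambda$, $\tau$, $\zeta$, $R$, $T$, $M$.

*The gadget.* Take an optimal masking hint for $\pi$, with range $U$. If $w_u(y)=0$, define $P_{u,y}$ to equal $P_{u,y'}$ for some $y'$ of positive probability. Then $m(P_{u,y})$ does not depend on $y$. This condition defines a rational polytope, so we can keep it while perturbing all probabilities to be rational.

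Let $\mu_{u,j}$ be the common $j$th marginal, and let $\alpha$ be the least positive probability in any $\mu_{u,j}$. Apply the noise of Lemma 2.3 with a rational $\rho$ close to $1$, and call the resulting distributions $P_{u,y}$ again. With small enough changes, the law of $(z,y)$ is within $\delta$ of $\pi$, and $B:=B(u)\ge V(\pi)-\delta$.

*The reduction.* Take a game from the Unique Games Theorem, and delete isolated vertices. For each $u\in U$, position $j\in[k]$ and right vertex $v$, create a *block* $\beta=(u,j,v)$. It has a set $F_\beta$ of $M\deg(v)$ new features. Thus $n=|U|kM|E|$.

Put $\mu_\beta=\mu_{u,j}^R$, and let $M$ be a multiple of the denominators of these distributions. Independently for each block, choose $\sigma:F_\beta\to\Sigma^R$ uniformly among the maps under which each string $X$ has exactly $\mu_\beta(X)|F_\beta|$ preimages. The distribution $\mathcal D_\sigma$ generates an example as follows.

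1. Draw $(u,y)$ from the gadget. Draw a left vertex $o$ with probability proportional to its degree, and $k$ independent uniform edges $e_j=(o,v_j)$. Call $\omega=(u,e_1,\dots,e_k)$ the *frame*, and put $\beta_j=(u,j,v_j)$.
2. Draw $z^{(1)},\dots,z^{(R)}$ independently from $P_{u,y}$. Define $X_j\in\Sigma^R$ by $X_j[i]=z_j^{(\psi_{e_j}(i))}$.
3. Draw $f_j$ uniformly among the features of $F_{\beta_j}$ with $\sigma(f_j)=X_j$. Output $(f_1,\dots,f_k;y)$.

The training set consists of $N=\Theta(Cn/\delta^2)$ independent examples.

*Satisfiable formulas.* Given a good labeling $\ell$, set $\chi(f)=\sigma(f)[\ell(v)]$ for each feature $f$ in a block of $v$. Each $e_j$ is a uniform edge, so all $k$ edges are satisfied with probability at least $1-k\zeta$. In that case $(\chi(f_1),\dots,\chi(f_k))=z^{(\ell(o))}$. If $\zeta\le\delta/k$, the profile under $\mathcal D_\sigma$ is within $3\delta$ of $\pi$. For large $n$, sampling adds at most $\delta$ with probability $0.9$.

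*Unsatisfiable formulas.* Add to $\mathcal H$ the predictor that reads $u$ from the block of $f_1$ and takes the best action given $u$. Its risk under $\mathcal D_\sigma$ is $B$, and we have $\ln|\mathcal H|\le Cn$. Let $h_\sigma\in\mathcal H$ minimize the risk under $\mathcal D_\sigma$, and call this minimum $\mathrm{opt}(\sigma)\le B$. We will prove
$$E_\sigma\,\mathrm{opt}(\sigma)\ge B-4\delta.\tag{1}$$
Markov's inequality then gives $\mathrm{opt}(\sigma)\ge B-80\delta$ with probability at least $0.95$. By Hoeffding's inequality and a union bound, with probability at least $0.95$ all training risks are within $\delta$ of the risks under $\mathcal D_\sigma$. So (1) implies the theorem.

From now on, $(\omega,y)$ is drawn as in step 1, and $f=(f_1,\dots,f_k)$ is drawn *uniformly* from $\prod_jF_{\beta_j}$, independently of $\sigma$. Let $L_{\omega,y}$ be the density of $(X_1,\dots,X_k)$ in step 2 with respect to $\prod_j\mu_{\beta_j}$. Then $0\le L_{\omega,y}\le\alpha^{-kR}$. Since the preimages have exactly the prescribed sizes,
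$$\mathrm{opt}(\sigma)=E_{\omega,y,f}\big[L_{\omega,y}(\sigma(f_1),\dots,\sigma(f_k))\,\lambda(h_\sigma(f),y)\big].\tag{2}$$

*Step 1: making the hidden strings nearly independent.* In a *round*, we reveal one independent uniform feature from every block, together with its string. Let $Z_t$ consist of $h_\sigma$ and the first $t$ rounds. For a fresh uniform $f'\in F_\beta$, put
$$a_t(\beta)=\mathbf H(\sigma(f')\mid Z_t,f')\in[0,R\ln|\Sigma|].$$

Fix a frame. Its blocks are distinct, so the pairs $(f_{j'},\sigma(f_{j'}))$ with $j'\ne j$ are distributed like part of round $t+1$. Conditioning on the whole round can only lower entropy further. Therefore
$$I\big(\sigma(f_j);(\sigma(f_{j'}))_{j'\ne j}\mid Z_t,f\big)\le a_t(\beta_j)-a_{t+1}(\beta_j).$$

Given $Z_t$ and $f$, compare the joint law of the $k$ strings with the product of their marginal laws. By the chain rule, the expected relative entropy is at most the sum over $j$ of the left sides. The right sides telescope in $t$. So for some $t<T$, this relative entropy, averaged also over frames, is at most $kR\ln|\Sigma|/T$.

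Fix this $t$ and write $Z=Z_t$. For a large constant $T$, Pinsker's inequality bounds the expected $\ell_1$ distance between the two laws by $\delta\alpha^{kR}$.

For $f'\in F_\beta$ and $X$ in the support of $\mu_\beta$, define
$$p_{f'}(X)=\frac{\Pr[\sigma(f')=X\mid Z]}{\mu_\beta(X)}.$$
Let $A_y=E\prod_jp_{f_j}(X_j)$, where the expectation is over step 2 for $(\omega,y)$. Thus $A_y$ is the expectation of $L_{\omega,y}$ under the product of the marginal laws. It depends on $Z,\omega,f$ and $y$. Since $Z$ determines $h_\sigma$, equation (2) gives
$$E\,\mathrm{opt}(\sigma)\ge E[\lambda(h_\sigma(f),y)\,A_y]-\delta.\tag{3}$$
The prescribed preimage sizes also give, for every $Z$, $\beta$ and $X$,
$$\frac1{|F_\beta|}\sum_{f'\in F_\beta}p_{f'}(X)=1.\tag{4}$$
In particular, $A_y$ averages to $1$ over $f$.

*Step 2: bounding the densities.* Each $\sigma(f')$ has law $\mu_\beta$. By subadditivity of entropy,
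$$\sum_{f'\in[n]}I(\sigma(f');Z)\le\sum_\beta\Big(|F_\beta|\,\mathbf H(\mu_\beta)-\mathbf H(\sigma|_{F_\beta})\Big)+I(\sigma;Z).$$
The standard lower bound on multinomial coefficients bounds the term for $\beta$ by $|\Sigma|^R\ln(|F_\beta|+1)$. The revealed features are chosen independently of $\sigma$, so $I(\sigma;Z)$ is at most $Cn$ plus $TR\ln|\Sigma|$ per block. For a large constant $M$, the two contributions of each block add up to at most $|F_\beta|$. The whole sum is then at most $(C+1)n$.

A given feature occurs in $f$ with probability at most $1/(M|E|)=|U|k/n$. Also $I(\sigma(f');Z)=E_ZE_{\mu_\beta}[p_{f'}\ln p_{f'}]$. Hence
$$\sum_jE\,E_{\mu_{\beta_j}}[p_{f_j}\ln p_{f_j}]\le|U|k(C+1).$$
For $\Lambda>1$ and $p\geq 0$ we have $(p-\Lambda)_+\le(p\ln p+1)/\ln\Lambda$. So a constant $\Lambda$ *that does not depend on $R$* satisfies
$$\sum_jE\,E_{\mu_{\beta_j}}(p_{f_j}-\Lambda)_+\le\delta.$$

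Define $\bar A_y\le A_y$ by replacing each density $p$ by $\min(p,\Lambda)$, and fix a label $y_0$. We have
$$\prod_jp_j-\prod_j\min(p_j,\Lambda)\le\sum_j(p_j-\Lambda)_+\prod_{j'\ne j}p_{j'}.$$
In the $j$th term, average over the other features using (4). This gives
$$E[A_{y_0}-\bar A_{y_0}]\le\delta.\tag{5}$$

*Step 3: removing the dependence on the label.* Let $g_{f'}=\min(p_{f'},\Lambda)/\Lambda$. Take $\tau$ from Lemma 2.3 with $\delta'=\delta/\Lambda^k$. If the sets $\psi_{e_j}(\mathcal L(g_{f_j}))$ are pairwise disjoint, the lemma gives $|\bar A_y-\bar A_{y_0}|\le\delta$. In any case this difference is at most $\Lambda^k$.

Let $b$ be the probability that two of these sets meet. Fix $Z$, $u$ and $j\ne j'$ for which sets $j$ and $j'$ meet with probability at least $b/k^2$. We label the game at random, using an arbitrary label whenever a list is empty.

- A right vertex $v$ picks a uniform $f'\in F_{(u,j,v)}$ and a uniform element of $\mathcal L(g_{f'})$.
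- A left vertex $o$ picks a uniform edge $e'=(o,v')$, a uniform $f''\in F_{(u,j',v')}$, and a uniform element of $\psi_{e'}(\mathcal L(g_{f''}))$.

The expected fraction of satisfied edges is at least $(b/k^2)(\tau/\Gamma)^2$. It is also at most $\zeta$. None of $\Lambda,\tau,\Gamma$ depends on $R$, so we may choose $\zeta$ small enough that $b\le\delta/\Lambda^k$. Then
$$E|\bar A_y-\bar A_{y_0}|\le2\delta.\tag{6}$$

*Conclusion.* Given $u$, the label $y$ is independent of the rest of the frame, of $f$, and of $Z$. Let $B_u=\min_aE[\lambda(a,y)\mid u]\le 1$. Using (3), (6), (5) and (4) in turn,
$$E\,\mathrm{opt}(\sigma)\ge E[\lambda(h_\sigma(f),y)\,\bar A_{y_0}]-3\delta\ge E[B_u\bar A_{y_0}]-3\delta\ge E[B_uA_{y_0}]-4\delta=B-4\delta.$$
This proves (1). $\square$

### 2.3 Algorithm

The learner computes vectors for the features and stores short sketches of them. The sketches are ordinary random projections.

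**Lemma 2.4** *For $\xi\in(0,1/2)$, there is an efficient random map from the unit ball to strings of $O(\xi^{-2}\log(1/\xi))$ bits, with the following property. The inner product of any two vectors, possibly equal, can be estimated from their strings alone with expected absolute error at most $\xi$.*

**Proof.** Let $G$ have $d$ rows with independent uniform entries $\pm1/\sqrt d$. Then $\langle G\mathbf v,G\mathbf v'\rangle$ has mean $\langle\mathbf v,\mathbf v'\rangle$ and variance at most $2/d$. Store $G\mathbf v$ with its coordinates rounded toward zero to multiples of $1/d$, or store $0$ if $\|G\mathbf v\|>2$. The latter event has probability $O(1/d)$ by Chebyshev's inequality. Rounding changes an inner product by at most $4/\sqrt d$. The expected error is $O(d^{-1/2})$, so $d=O(\xi^{-2})$ suffices. $\square$

As usual, we ignore the exponentially small errors incurred in solving semidefinite programs.

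**Theorem 2.5** *For every fixed $\epsilon>0$, there is a randomized polynomial-time algorithm that, on any training set, finds with probability at least $1/2$ a predictor with risk at most*
$$\min_\chi V(\pi_\chi)+\epsilon.$$
*The predictor stores $O(1)$ bits per feature, and applies a table of constant size to the strings stored for $f_1,\dots,f_k$.*

**Proof.** Choose $\eta$ so that Lemma 2.1 holds with $\epsilon/2$, and so that $V$ changes by at most $\epsilon/2$ over distance $2\eta$. We run the following procedure for each $\pi$ in a finite rational $\eta$-net of profiles, and return the predictor with least risk.

Find vectors $\mathbf v_{f,s}$, for $f\in[n]$ and $s\in\Sigma$, and a distribution $P_x$ on $\Sigma^k$ for each example $x=(f_1,\dots,f_k;y)$, such that:

- $\langle\mathbf v_{f_i,s},\mathbf v_{f_j,s'}\rangle=P_x[z_i=s,\ z_j=s']$ for all $x,i,j,s,s'$;
- for a uniform example $x$ and $z\sim P_x$, the law $\pi'$ of $(z,y)$ is within $\eta$ of $\pi$.

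This is a semidefinite program. The vectors of features that occur in $S$ have norm at most $1$, and the other vectors can be set to $0$.

For each feature, store the sketches of its $|\Sigma|$ vectors. Let $u(x)$ be the tuple of strings stored for the features of $x$. For each possible tuple, the table holds the action with least total loss on the examples that have this tuple.

Now let $\chi$ be any model, and let $\pi$ be within $\eta$ of $\pi_\chi$. The program is feasible, with $\mathbf v_{f,s}=\mathbf 1[\chi(f)=s]$. For any solution, $u=u(x)$ is a hint for $\pi'$, and the predictor has risk exactly $B(u)$.

The sketches give an estimate $\hat m(u)$ of $m(P_x)$. For a small constant $\xi$, Markov's inequality gives $E_x\|m(P_x)-\hat m(u)\|_1\le\eta/2$ with probability at least $1/2$. Since $m(P_{u,y})=E[m(P_x)\mid u,y]$, convexity gives
$$E\|m(P_{u,y})-\hat m(u)\|_1\le\eta/2.$$
By the triangle inequality, $D(u)\le\eta$. Hence $B(u)\le V(\pi')+\epsilon/2\le V(\pi_\chi)+\epsilon$. $\square$

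The guarantee extends to unseen data. There are only $2^{O(n)}$ models and possible outputs, and $V$ is uniformly continuous. So $O(n)$ independent examples suffice to obtain the same bound for any underlying distribution, with $2\epsilon$ in place of $\epsilon$.

## 3 Indexing Categories

### 3.1 Problem Formulation and Complexity

We now use the notation of [MGKS07]. An instance $x$ has a set $F_x\subseteq[n]$ of at most $k$ features and a nonempty set $Y_x\subseteq[K]$ of categories. Put $N_+=\sum_{x\in S}|Y_x|$.

A *recall system* is any map, possibly randomized, from feature sets to category sets. Its expected numbers of false negatives and false positives on $S$ are $\phi_-$ and $\phi_+$. An *index* is an edge set $I\subseteq[n]\times[K]$. It retrieves $c$ on $x$ when
$$t(x,c)=|\{f\in F_x:(f,c)\in I\}|$$
is positive. It is a $(\theta_-,\theta_+)$-index if $\phi_-\le\theta_-$ and $\phi_+\le\theta_+$.

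Define
$$q(t)=\frac{t(k+1-t)}k,\qquad Q(I)=\sum_{x\in S}\sum_{c\notin Y_x}q(t(x,c)),\qquad\kappa_k=\max_{t\in[k]}q(t)=\frac{\lfloor(k+1)^2/4\rfloor}k .$$
Note that $q(0)=0$, and that $1\le q(t)\le t$ for $1\le t\le k$.

The *redundancy* $r(I)$ is the average of $t(x,c)$ over the false positives of $I$. Since $q$ is concave,
$$Q(I)\le\min\{\kappa_k,\ q(r(I))\}\cdot\phi_+(I).\tag{7}$$
We show that $Q(I)$ is the number of false positives that an efficient linear-size learner can guarantee.

**Theorem 3.1** *Fix $k\ge2$, an integer $r\in[k]$, $\epsilon>0$ and $C\ge1$. There is a randomized polynomial-time reduction from 3SAT to training sets with two categories, $n$ features and $N$ instances of $k$ features each. With probability at least $0.9$:*

1. *If the formula is satisfiable, some index has $\phi_-\le\epsilon N$, $\phi_+\le(1/q(r)+\epsilon)N/2$ and $Q\le(1+\epsilon)N/2$. Its redundancy is within $\epsilon$ of $r$.*
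2. *If it is not, every member of any fixed family of at most $2^{Cn}$ recall systems has $\phi_-+\phi_+\ge(1-\epsilon)N/2$.*

**Proof.** Take $\Sigma=\mathcal Y=\mathcal A=\{0,1\}$ with the zero-one loss. To define $\pi$, draw $y$ uniformly, draw a number $t$ as follows, and let $z$ be a uniform string with $t$ ones.

- If $y=0$, then $t=r$ with probability $1/q(r)$, and $t=0$ otherwise.
- If $y=1$, then $t=k$ with probability $\frac{r-1}{(k-1)(k+1-r)}$, and $t=1$ otherwise.

In both cases $E\,t=k/(k+1-r)$ and $E\,q(t)=1$. So the first two moments of $t$ agree. By symmetry, these moments determine the law of every pair $(z_i,z_j)$. Thus a constant hint is masking, and $V(\pi)=1/2$.

Apply Theorem 2.2 with a sufficiently small error. Put every instance in category $c_2$, and put those with $y=1$ in category $c_1$ as well. Given the model $\chi$, connect every feature to $c_2$, and connect $f$ to $c_1$ iff $\chi(f)=1$. The quantities in (1) are continuous functions of the profile at $\pi$, which gives their bounds.

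Any recall system defines a predictor for membership in $c_1$, with risk at most $(\phi_-+\phi_+)/N$. This gives (2). $\square$

In case (2), a system with few false negatives has about $N/2$ false positives. This is about $q(r)$ times as many as the index in case (1).

Choosing $r$ to maximize $q$ gives the following. For every $\gamma>0$ there is $\epsilon>0$ such that, unless NP $\subseteq$ BPP, no polynomial-time learner with $O(n)$-bit, polynomial-time output can guarantee
$$\phi_-\le\theta_-+\epsilon N_+\quad\text{and}\quad\phi_+\le(\kappa_k-\gamma)\,\theta_+$$
whenever a $(\theta_-,\theta_+)$-index exists. This holds even for two categories.

Since $\kappa_k\to\infty$, we also get a statement about weak learning. For every $\epsilon>0$ and a large enough constant $k$, it is hard in the same sense to find an $O(n)$-bit hypothesis with error at most $1/2-\epsilon$, even when a disjunction has error at most $\epsilon$.

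### 3.2 Algorithm

Theorem 2.5 is not enough for many categories. Applied to each category separately, it would store information for all $nK$ pairs and add $\epsilon K$ false positives per instance. The algorithm in Fig. 1 avoids both costs.

It assigns a vector $\mathbf v_{f,c}$ to each possible edge, and scores a category by
$$p(x,c)=\sum_{f\in F_x}\|\mathbf v_{f,c}\|^2-\frac1k\sum_{\substack{f,f'\in F_x\\ f\ne f'}}\langle\mathbf v_{f,c},\mathbf v_{f',c}\rangle ,$$
where the second sum is over ordered pairs. The first sum collects evidence for $c$, and the second discounts redundant evidence.

```
Algorithm PayloadIndexer(S, θ₋, Q, ε)
 1. Over vectors of norm at most 1, minimize Σ ‖v_{f,c}‖² subject to
       Σ_x Σ_{c ∈ Y_x} max(0, 1 − p(x,c)) ≤ θ₋,
       Σ_x Σ_{c ∉ Y_x} p(x,c) ≤ Q.
 2. Keep the edge (f,c) iff ‖v_{f,c}‖² ≥ η, where η = ε²/(4k²).
 3. On each kept edge, store a sketch of v_{f,c} with ξ = εη/(8k²).

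Subroutine Retrieve(x)
 1. Scan the kept edges of the features in F_x.
 2. For each category c met, compute an estimate p̂ of p(x,c)
    from the sketches, treating missing edges as zero vectors.
 3. Output c with probability min(1, max(0, p̂ − ε)).
```

*Figure 1: Learning and using an index with payloads.*

**Theorem 3.2** *Let $\epsilon\in(0,1)$ and $Q\ge1$, and suppose some index $I$ has $\phi_-(I)\le\theta_-$ and $Q(I)\le Q$. PayloadIndexer runs in time polynomial in $|S|,n,K,k$ and $1/\epsilon$. With probability at least $1/2$, its output has*
$$\phi_-\le\theta_-+3\epsilon N_+,\qquad\phi_+\le(1+\epsilon)Q.$$
*The output has at most $4k^2|I|/\epsilon^2$ edges, each with $\mathrm{poly}(k/\epsilon)$ bits of payload. Retrieval on all of $S$ scans at most $4k^3(Q+N_+)/\epsilon^2$ edges.*

**Proof.** Step 1 is a semidefinite program. The choice $\mathbf v_{f,c}=\mathbf 1[(f,c)\in I]$ gives $p(x,c)=q(t(x,c))$, and so it is feasible with value $|I|$. Hence at most $|I|/\eta$ edges are kept.

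Put $w(x,c)=\sum_{f\in F_x}\|\mathbf v_{f,c}\|^2\le k$. By the Cauchy–Schwarz inequality,
$$p(x,c)=\Big(1+\frac1k\Big)w(x,c)-\frac1k\Big\|\sum_{f\in F_x}\mathbf v_{f,c}\Big\|^2\ge\frac{w(x,c)}k .$$
So $p\ge0$, and the pairs with $c\notin Y_x$ have total $w$ at most $kQ$. At most $kQ/\eta$ edges are scanned for these pairs, and at most $kN_+/\eta$ for the others.

Let $p'$ be the score after the discarded vectors are set to $0$. The coefficients of the inner products in $p$ have total absolute value at most $2k$. Thus $|p-p'|\le2k\sqrt\eta=\epsilon$.

Put $\Delta=|\hat p-p'|$. Lemma 2.4 gives $E\Delta\le2k\xi$, and $\hat p=p'=0$ when no edge is scanned. The expected sum of $\Delta$ is therefore at most $2k\xi\cdot kQ/\eta=\epsilon Q/4$ over pairs with $c\notin Y_x$. It is at most $\epsilon N_+/4$ over the other pairs. With probability at least $1/2$, the two sums are at most $\epsilon Q$ and $\epsilon N_+$.

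Finally, $c$ is retrieved with probability at most $p+\Delta$, and it is missed with probability at most $(1-p)_++2\epsilon+\Delta$. Summing these bounds and using the two constraints proves the theorem. $\square$

### 3.3 Size and Running Time

Given a $(\theta_-,\theta_+)$-index with $\theta_+\ge1$, inequality (7) lets us take $Q=\kappa_k\theta_+$. Together with Theorem 3.1, this shows that $\kappa_k$ is the optimal factor for linear-size systems. Its first values are $\kappa_2=1$, $\kappa_3=4/3$ and $\kappa_4=3/2$. For every $k\ge3$ it is below the hardness factor $k-1-\epsilon$ of [MGKS07], for small $\epsilon$. That result does not apply here, since we use payloads and allow slightly more false negatives.

For fixed $k$ and $\epsilon$, the output can be described in $O(|I|\log(2nK/|I|))$ bits. This is within a constant factor of the usual bound for describing $I$, and it is $O(n)$ on the hard instances. Retrieval takes $\mathrm{poly}(k/\epsilon)$ time per scanned edge. Its average cost on $S$ thus depends on the length of the candidate lists, with no further dependence on $K$.

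The experiments of [MGKS07] found that their learned indices touched fewer than twice as many edges as they produced false positives. Such an index has redundancy below $2$. By (7), our algorithm competes with any index of this kind within a factor of $2(1+\epsilon)$, however long the instances are. Low redundancy is therefore a property, observed in practice, under which a good recall system can be found in polynomial time.

## 4 Related Work

With perfect recall, index learning is a form of Red-Blue Set Cover, for which an approximation factor of $\tilde O(n^{1/3})$ is known [CMV23]. For agnostic learning of disjunctions, a factor of $n^{1/3+\epsilon}$ is achievable [ABS10]. Diakonikolas, Kane and Ren [DKR25] trade time for accuracy using low-degree polynomials on short instances. Our function $q$ is a quadratic polynomial of this kind. Fitting a general quadratic would take $n^2$ coefficients per category, and the semidefinite program is what keeps the output small. Semidefinite relaxations were used for improper learning of cuts and matrices by Hazan, Kale and Shalev-Shwartz [HKS12].

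Most NP-hardness results for learning fix the form of the hypothesis. Feldman, Guruswami, Raghavendra and Wu [FGRW09] show that disjunctions are hard to learn weakly by halfspaces, using two distributions with matching moments. We use the same idea in Theorem 3.1. Their result allows weights of unlimited precision. Ours limits the number of bits but allows any form of hypothesis, so neither contains the other.

Hirahara [Hir22] proved NP-hardness of learning by arbitrary programs of bounded size, with linear functions as targets. His argument also rests on a short program knowing little about hidden random data. Blanc, Koch, Strassle and Tan [BKST25] derive representation-independent tradeoffs between time and sample size from the hardness of NP. These works do not give matching thresholds for risk. Lower bounds for unrestricted hypotheses on natural classes rely on average-case assumptions [DLS13, DS16], and there are barriers to basing them on NP-hardness [ABX08].

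The closest analogue of our main result is Raghavendra's theorem [Rag08], by which a basic semidefinite program is optimal for every constraint satisfaction problem. We use that program, together with the constant-dimensional projection of Raghavendra and Steurer [RS09]. Pairwise independence was identified as a source of hardness by Austrin and Mossel [AM09] and by Austrin and Håstad [AH13]. In these works the solver must output an assignment to the variables. Here it may output any short program, and the threshold changes accordingly.

Our composition with unique games follows [KKMO07], and the conditioning in Step 1 is the technique of [BRS11, RT12]. The new parts are the threshold $V$, and the argument that turns an arbitrary linear-size predictor into bounded functions of single hidden strings, with a bound independent of $R$.

## 5 Summary

We determined the best risk that a polynomial-time learner can guarantee with a predictor of linear size, for every finite-valued model on instances of constant length. Constant-size embeddings computed by a semidefinite program attain it. Given the Unique Games Theorem, and unless NP $\subseteq$ BPP, no other representation of linear size improves on it. For recall systems that may miss slightly more categories, the optimal factor is $\lfloor(k+1)^2/4\rfloor/k$, and it improves when the best index has low redundancy.

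Some limit on size is necessary, since a table with $n^k$ entries attains the least possible training risk. Our lower bound does not cover predictors with $n\log n$ bits, and the tradeoff between these two sizes is open. Our algorithms also work in batch. Online versions whose training time is close to their retrieval time are a natural next goal.
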